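# Reshuffling Versus a Fixed Random Order in Stochastic Gradient Descent for Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) for linear prediction is usually run by sweeping $K$ times through $n$ examples, either reshuffling before each pass or keeping one random order. We determine the worst-case training error of both methods up to logarithmic factors. The setting is that of convex Lipschitz losses, bounded inputs of any dimension, regularization parameter $\lambda>0$, the best constant learning rate, averaging over the second half of the run, and $K$ at least polylogarithmic in $n$. No smoothness is assumed, so support vector machines are included. With reshuffling, the error is of order $1/(\lambda nK)$, as for independent sampling. With a fixed random order, it is larger by a factor of $\sqrt{\min(n,K)}$. For $K\le n$, therefore, $K$ passes in one order are worth about $\sqrt K$ reshuffled passes in the worst case.

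## 1. Introduction

Given examples $(X_1,Y_1),\ldots,(X_n,Y_n)$ and a convex loss $\phi$, many learning methods choose a linear predictor by minimizing

$$Q(w)=\frac1n\sum_{i=1}^n\phi(w^TX_i,Y_i)+\frac\lambda2\|w\|^2. \tag{1}$$

Zhang (2004) showed that averaged SGD with independent samples and a constant learning rate $\eta$ reaches accuracy $O(\eta)$, regardless of dimension or smoothness. He proposed two ways of applying it to (1): resample from the training set, or sweep through it repeatedly. His theory covers the first, while his experiments use the second. This paper asks whether sweeping is as good as resampling.

For general convex Lipschitz functions it is not. Without regularization, any order achieves the rate $K^{-1/2}$ (Nedić & Bertsekas, 2001). Koren et al. (2022) proved the rate $n^{-1/4}K^{-1/2}$ for reshuffling, and $(nK)^{-1/4}$ for a fixed random order when $K\ge n$. They also gave examples on which both methods miss the independent sampling rate $(nK)^{-1/2}$. Liu and Zhou (2025) extended upper bounds of this type to the last iterate and to strongly convex objectives. A recent account is given in arXiv:2612.42798.

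More is known under additional structure. Reshuffling attains the independent sampling rate for smooth functions (Nagaraj et al., 2019), and it differs from a fixed order on strongly convex quadratics after many passes (Safran & Shamir, 2020). The work closest to ours is that of Shamir (2016), who treats linear prediction with nonsmooth losses. His analysis covers one pass, or a constant number of reshuffled passes, and its accuracy stops at order $n^{-1/2}$.

We settle the multi-pass question for linear prediction in the setting of the abstract. Let $\kappa=1/(\eta\lambda n)$, which is the number of passes over which regularization erases an update. For $\kappa\ge1$, and after a burn-in of $\kappa$ passes times logarithmic factors, the worst-case errors are as follows, up to logarithmic factors.

| Sampling method | Error at learning rate $\eta$ | Error at the best constant rate |
|---|---|---|
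| Independent (known) | $\eta$ | $1/(\lambda nK)$ |
| Reshuffling | $\eta$ | $1/(\lambda nK)$ |
| Fixed random order | $\eta\sqrt{\min(n,\kappa)}$ | $\sqrt{\min(n,K)}/(\lambda nK)$ |

The reshuffling bound loses only a constant factor against the standard bound for independent sampling. It also covers $\lambda=0$ and the learning rates $1/(\lambda t)$. The extra factor for a fixed order already occurs for the hinge loss.

The main difficulty is the matching upper bound. After one pass, the weights depend on the entire order and no fresh randomness remains. We handle this by comparing runs of the algorithm on different orders.

## 2. Multi-pass Stochastic Gradient Descent

Write $\phi_i(p)=\phi(p,Y_i)$, $\ell_i(w)=\phi_i(w^TX_i)$ and $\bar\ell=\frac1n\sum_i\ell_i$. We use the following assumption throughout.

**Assumption 2.1** *We have $n\ge2$ and $\|X_i\|\le1$. Each $\phi_i$ is convex and 1-Lipschitz, and $\phi_i'$ is a fixed choice of subgradient. Moreover, $\eta_t\lambda\le1$ and $\lambda\|w_0\|\le1$.*

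After scaling, this includes the hinge, logistic, absolute and Huber losses.

**Algorithm 2.1** *(multi-pass SGD)* For $t=1,\ldots,T=nK$, let

$$w_t=(1-\eta_t\lambda)w_{t-1}-\eta_ta_tX_{i_t},\qquad a_t=\phi_{i_t}'(w_{t-1}^TX_{i_t}).$$

Within each pass, the indices $i_t$ follow a uniformly random permutation. Under *reshuffling*, the $K$ permutations are independent. Under a *fixed order*, they are all the same.

By induction $\lambda\|w_t\|\le1$, so step $t$ has length at most $2\eta_t$. For even $K$, let $\hat v$ be the average of $w_{t-1}$ over $T/2<t\le T$. For $\lambda>0$, let $w_*$ minimize $Q$. It also satisfies $\lambda\|w_*\|\le1$.

The data are fixed, and expectations are over the ordering. The letter $C$ denotes an absolute constant that may change between occurrences. We put $L=1+\ln n$, and write $A\preceq B$ for $A\le CL^CB$.

## 3. Two Basic Inequalities

The first is the usual one-step inequality. Expanding the square and using convexity gives, for every $w$,

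$$\|w_t-w\|^2\le(1-\eta_t\lambda)\|w_{t-1}-w\|^2-2\eta_t\big(Q_{i_t}(w_{t-1})-Q_{i_t}(w)\big)+4\eta_t^2, \tag{2}$$

where $Q_i(w)=\ell_i(w)+\frac\lambda2\|w\|^2$. The second uses the linear structure.

**Lemma 3.1** *Let $h_j(w)=\chi_j(w^TZ_j)$, $j\le m$, be independent random functions, each with finitely many possible values, where $\chi_j$ is 1-Lipschitz and $\|Z_j\|\le1$. Let $\bar h_j$ be the mean function. For any fixed $u$, and any random $w$ that may depend on the $h_j$,*

$$E\sum_j\big(\bar h_j(w)-h_j(w)\big)\le2\sqrt{m\,E\|w-u\|^2}.$$

*The same holds if the $h_j$ are sampled without replacement from a finite collection.*

*Proof.* For $\gamma>0$, let $\Phi=\sup_w[\sum_j(\bar h_j-h_j)(w)-\gamma\|w-u\|^2]$. Symmetrization with independent signs $\sigma_j$ gives

$$E\Phi\le2E\sup_w\Big[\sum_j\sigma_jh_j(w)-\frac\gamma2\|w-u\|^2\Big].$$

The contraction inequality with an arbitrary additive term (Meir & Zhang, 2003, Lemma 5) says that this expectation does not decrease when $\chi_j(w^TZ_j)$ is replaced by $w^TZ_j$. Hence $E\Phi\le m/\gamma$. Optimizing $\gamma$ proves the first claim.

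For the second, we use the comparison of Hoeffding (1963). Draw $m$ indices with replacement, and complete the distinct ones at random to a set $U$ of size $m$. Given $U$, the sum of the drawn functions has mean equal to the sum over $U$. Since $\Phi$ is convex in this sum, Jensen's inequality applies. □

## 4. Convergence with Reshuffling

**Theorem 4.1** *Let $\lambda\ge0$, and suppose that $0\le1/\eta_{t+1}-1/\eta_t\le\lambda$ for all $t$. Under reshuffling, for every $w$,*

$$\frac1T\sum_{t=1}^TE\,Q(w_{t-1})\le Q(w)+\Big(\frac1{\eta_1}-\lambda\Big)\frac{\|w_0-w\|^2}{2T}+\frac{38}T\sum_{t=1}^T\eta_t.$$

The proof applies uniform convergence around a deterministic trajectory, an idea used by Amir et al. (2022) for batch gradient descent. We restart that trajectory in every pass.

*Proof.* Condition on the state at the start $t_0$ of a pass. Let $u_t$ follow the same recursion from $u_{t_0}=w_{t_0}$, using subgradients of $\bar\ell$. For $t=t_0+j$, put $\delta_j=(w_t-u_t)/\eta_t$, with $\delta_0=0$, and $D_j=E\|\delta_j\|^2$.

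The next example is uniform among the $n-j$ unused ones, and these form a uniformly random set. Lemma 3.1 gives

$$\beta_j:=E(\bar\ell-\ell_{i_{t+1}})(w_t)\le2\eta_t\sqrt{D_j/(n-j)}\qquad(1\le j<n),$$

and $\beta_0=0$. The corresponding expectation at $u_t$ is zero.

Now $\delta_{j+1}$ equals $\theta\delta_j$ minus the difference of the two subgradients, where $\theta=\eta_t(1/\eta_{t+1}-\lambda)\in[0,1]$. Using convexity of both $\bar\ell$ and $\ell_{i_{t+1}}$ in the cross term, we obtain

$$D_{j+1}\le D_j+4+4\sqrt{D_j/(n-j)}.$$

Thus $D=\max_jD_j$ satisfies $D\le4n+8\sqrt{nD}$, so $D\le81n$ and

$$\beta_j\le18\eta_t\sqrt{n/(n-j)}. \tag{3}$$

The factors $\sqrt{n/(n-j)}$ increase with $j$ and have average at most 2 over $1\le j<n$. The learning rates do not increase. By Chebyshev's sum inequality, $\sum_j\beta_j$ is at most 36 times the sum of the rates in the pass. Divide (2) by $2\eta_t$, take expectations and sum. □

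For $\lambda=0$, a tuned constant rate gives error $O(\|w_0-w\|/\sqrt{nK})$. For the Pegasos rates $\eta_t=1/(\lambda t)$ (Shalev-Shwartz et al., 2011), the error is at most $38(1+\ln T)/(\lambda T)$. The next form will be compared with a fixed order.

**Corollary 4.2** *Let $\lambda>0$, $\eta_t=\eta$ and $\kappa\ge1$. If $K\ge4\kappa\ln(en\kappa)$ is even, reshuffling gives $E\,Q(\hat v)-Q(w_*)\le C\eta$.*

*Proof.* By (2) and (3), one pass multiplies $E\|w_t-w_*\|^2$ by at most $e^{-1/\kappa}$ and adds at most $76\eta^2n$. Hence $E\|w_{T/2}-w_*\|^2\le C\eta/\lambda$. Apply Theorem 4.1 to the second half of the run, and use convexity. □

## 5. Convergence with a Fixed Order

**Theorem 5.1** *There is an absolute constant $C_0$ for which the following holds with $\Lambda=C_0(1+\ln n)^{C_0}$. Let $\lambda>0$, $\eta_t=\eta$ and $\kappa=1/(\eta\lambda n)\ge1$. If $K\ge\Lambda\kappa\ln(e\kappa)$ is even, a fixed random order gives*

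$$E\,Q(\hat v)-Q(w_*)\le\Lambda\,\eta\sqrt{\min(n,\kappa)}.$$

Averaging the trajectories of several passes produces one nearly closed path. In an adversarial order, this path can have diameter of order $\eta n$. We show that in a random order it is about as small as a random walk, even though the weights have had time to adapt to the order.

Replacing $w$ by $w/\eta$, $\phi_i(p)$ by $\phi_i(\eta p)/\eta$, and $\lambda$ by $\eta\lambda$, we may assume that $\eta=1$ and $\lambda=1/(n\kappa)$.

### 5.1. The Averaged Pass

Choose $a_i^*\in\partial\phi_i(w_*^TX_i)$ so that the vectors $g_i=a_i^*X_i+\lambda w_*$ sum to zero. They satisfy $\|g_i\|\le2$. Define

$$\psi_i(p)=\phi_i(w_*^TX_i+p)-\phi_i(w_*^TX_i)-a_i^*p.$$

This function is convex and 2-Lipschitz. Both it and its convex conjugate $\psi_i^*$ are non-negative, and

$$n\big(Q(w_*+v)-Q(w_*)\big)=\sum_i\psi_i(X_i^Tv)+\frac{\|v\|^2}{2\kappa}. \tag{4}$$

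With $d_t=w_t-w_*$ and $c_t=a_t-a^*_{i_t}\in[-2,2]$, the update becomes

$$d_t=d_{t-1}-(c_tX_{i_t}+g_{i_t}+\lambda d_{t-1}),\qquad c_t\in\partial\psi_{i_t}(X_{i_t}^Td_{t-1}). \tag{5}$$

**Slots and paths.** Generate the order by giving each example an independent uniform *slot* $\tau_i\in\mathbb Z_n$. Break ties by an independent random priority list, on which we condition. The run is then a function of $\tau$. Let $N$ be the sum of the squared slot occupancies, so that $N\ge n$ and $EN\le2n$.

For a vector-valued path $\chi$ on $\mathbb Z_n$ with mean zero, define

$$\nabla\chi(s)=\chi(s+1)-\chi(s),\quad V_j(\chi)=\sum_s\|\chi(s+j)-\chi(s)\|^2,\quad\|\chi\|_*^2=\sum_{j=1}^n\frac{V_j(\chi)}{j^2}.$$

This is a shift-invariant Hilbert norm, and

$$\max_s\|\chi(s)\|\le\sqrt L\,\|\chi\|_*. \tag{6}$$

To see (6), write $\chi(s)=\sum_\omega\hat\chi(\omega)e^{2\pi\mathrm i\omega s/n}$ with $0<|\omega|\le n/2$. The terms $j\le n/(2|\omega|)$ give $\|\chi\|_*^2\ge4\sum_\omega|\omega|\|\hat\chi(\omega)\|^2$. Now apply Cauchy–Schwarz.

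The functional $G(\chi)=\sum_ig_i^T\chi(\tau_i)$ is a sum of independent mean-zero functionals. Its dual norm therefore satisfies $E\|G\|^2\le4nL$.

**Windows.** A *window* consists of $mn$ consecutive slots of the run, beginning at a deterministic place, where $m=1$ or $m\ge\kappa$. Rotate the slot labels so that it begins at slot 0. Let $d_{\rm in}$ and $d_{\rm out}$ be the values of $d$ at its two ends. Both may depend on $\tau$. Averaging over the $m$ visits, define:

- $\bar d_i$, the average of $d$ just before example $i$ is processed;
- $\bar c_i$, the average coefficient of example $i$;
- $z(s)$, the average of $d$ just before slot $s$.

Let $\bar z$ be the mean of $z(0),\ldots,z(n-1)$, and put $\xi=z-\bar z$ and $f_i(s)=X_i^T\xi(s)$. Let $\rho$ be the mean of $\|d_{t-1}\|^2$ over the steps of the window. Finally, put

$$e=\frac{d_{\rm out}-d_{\rm in}}m,\qquad W=-\sum_ig_i^T\bar d_i,\qquad\Theta=N+\|G\|^2+\frac{\|d_{\rm in}\|^2}m+|W|.$$

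Since steps have length at most 2, the path $z$ has diameter at most $2n$. For the same reason, and because $\sum_ig_i=0$,

$$\sum_i\|\bar d_i-z(\tau_i)\|\le N,\qquad\max_i\|\bar d_i-z(\tau_i)\|\le2\sqrt N,\qquad|W|\le\|G\|\|\xi\|_*+2N. \tag{7}$$

Expand $\|d_t\|^2$ using (5), and use $cp=\psi_i(p)+\psi_i^*(c)$ for $c\in\partial\psi_i(p)$. Summing over the window and applying Jensen's inequality gives

$$\sum_i\psi_i(X_i^T\bar d_i)+\sum_i\psi_i^*(\bar c_i)+\frac\rho\kappa+\frac{\|d_{\rm out}\|^2}{2m}\le\frac{\|d_{\rm in}\|^2}{2m}+2n+W\le2\Theta. \tag{8}$$

In particular, $\|e\|^2\le10\Theta/m$ and $\lambda\sum_i\|\bar d_i\|\le\sqrt{2\Theta/\kappa}$. Averaging (5) gives

$$\nabla\xi(s)=-\sum_{i:\tau_i=s}(\bar c_iX_i+g_i+\lambda\bar d_i)-e\,1\{s=n-1\}. \tag{9}$$

Hence $V_1(\xi)\le C\Theta$, and every mean-zero path $\chi$ satisfies

$$\Big|\sum_i\bar c_iX_i^T\chi(\tau_i)+\sum_s\nabla\xi(s)^T\chi(s)\Big|\preceq\sqrt\Theta\,\|\chi\|_*. \tag{10}$$

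With $\mu=\min(m,\kappa)$, we also have

$$\Big\|\sum_i\bar c_iX_i\Big\|\le C\sqrt{\Theta/\mu},\qquad\|\bar z\|\preceq\sqrt{\mu\Theta}+\|\xi\|_*. \tag{11}$$

The first bound follows by summing (9). For the second, some $i$ has $\|\bar d_i\|^2\le2\mu\Theta$. This follows from (8) if $m\ge\kappa$, and holds for the first example if $m=1$. Now use (6) and (7).

### 5.2. Comparing Two Orders

Primes denote quantities for the same window under another slot assignment $\tau'$.

**Lemma 5.2** *For all $\tau,\tau'$ and $0<\delta\le1$,*

$$\sum_i\bar c_i\big(f_i'(\tau_i')-f_i'(\tau_i)\big)+\sum_i\bar c_i'\big(f_i(\tau_i)-f_i(\tau_i')\big)\preceq\frac{\Theta+\Theta'}\delta+\delta\big(\|\xi\|_*^2+\|\xi'\|_*^2\big).$$

*Proof.* The Fenchel inequality and (8) give $\sum_i\bar c_iX_i^T\bar d_i'\le2\Theta+2\Theta'$. By (7) and (11),

$$\sum_i\bar c_if_i'(\tau_i')\preceq\Theta+\Theta'+\sqrt\Theta\,\|\xi'\|_*.$$

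The same holds with the runs exchanged. Up to the errors in (10), the other two terms add to

$$\sum_s\big(\nabla\xi(s)^T\xi'(s)+\nabla\xi'(s)^T\xi(s)\big)=-\sum_s\nabla\xi(s)^T\nabla\xi'(s)\le C(\Theta+\Theta').$$

Finally, use $ab\le a^2/\delta+\delta b^2$. □

### 5.3. An Inequality for Random Signs

Lemma 5.2 is a monotonicity statement summed over all examples. We need it on subsets chosen after seeing the run. The tool is an entropy bound on selection bias, applied at many scales as in Asadi et al. (2018).

Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $H$ denote Shannon entropy in nats. A vector $u(\sigma)$ has *complexity $D$* if, for each $\epsilon>0$, some function $u^\epsilon(\sigma)$ satisfies

$$\|u-u^\epsilon\|_\infty\le\epsilon,\qquad H(u^\epsilon)\le D^2/\epsilon^2.$$

A *random set* is a subset of $\{1,\ldots,n\}$ with an arbitrary joint distribution with $\sigma$.

**Lemma 5.3** *Let $u$ have complexity $D$, and suppose that $0\le u_i\le h$ on a random set $I$, where $h\le6n$ is fixed. There are constants $\gamma_k\ge0$ and sets $I_k\subset I$, determined by $(I,\sigma)$, such that*

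$$0\le u_i-\sum_k\gamma_k1\{i\in I_k\}\le1\ \ (i\in I),\qquad\sum_k\gamma_k\le6h,\qquad\sum_k\gamma_k\sqrt{H(I_k|I)}\le CLD.$$

*Proof.* Let $\epsilon_l=2^{-l}h$ and $v^l=\epsilon_l\lfloor u^{\epsilon_l}/\epsilon_l-1\rfloor$. Put $\tilde v^l=\max(0,v^1,\ldots,v^l)$, coordinatewise, with $\tilde v^0=0$. On $I$ we have $0\le u-\tilde v^l\le3\epsilon_l$.

On $I$, the increment $\tilde v^l-\tilde v^{l-1}$ is therefore $\epsilon_l$ times a sum of six indicators. Each corresponding set has entropy at most $2D^2/\epsilon_l^2$ given $I$. Stop when $3\epsilon_l\le1$. □

**Lemma 5.4** *Let $c\in[-2,2]^n$, $q\in[-2n,2n]^n$ and $\Delta\ge0$ be functions of $\sigma$ such that, for all $\sigma,\sigma'$,*

$$\sum_i(\sigma_i-\sigma_i')(c_iq_i'-c_i'q_i)\ge-\Delta-\Delta'. \tag{12}$$

*If $q$ and $F$ have complexity $D$, and $|F_i|\le|q_i|$ for all $i$, then*

$$\Big|E\sum_ic_i\sigma_iF_i\Big|\le E\sum_ic_i\sigma_iq_i+CL\,\Gamma_0,\qquad\Gamma_0=E\Delta+n+LD\sqrt n.$$

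*Proof.* Write $A(I)=E\sum_{i\in I}c_i\sigma_i$. Fix $\epsilon\in[1,3n]$, and call a random set *admissible* if $q_i\in[11\epsilon/12,\epsilon]$ on it. We first show that every admissible set satisfies

$$\epsilon A(I)\ge-C\Gamma_0-9\epsilon\sqrt{nH(I)}. \tag{13}$$

Let $\alpha$ be the supremum of $-\epsilon A(I)-9\epsilon\sqrt{nH(I)}$ over admissible sets. It is finite and non-negative.

Given an admissible $I$, draw $\sigma'$ as a conditionally independent copy of $\sigma$ given $\mathcal A=(I,\sigma_{I^c})$. Then $(I,\sigma')$ has the same law as $(I,\sigma)$, and the two sign vectors agree outside $I$. By exchangeability and (12),

$$E\sum_{i\in I}(\sigma_i-\sigma_i')c_iq_i'\ge-E\Delta.$$

Apply Lemma 5.3 to $\epsilon-q'$ with $h=\epsilon/12$. This gives admissible sets $I_k\subset I$, determined by $(I,\sigma')$, with $\sum_k\gamma_k\le\epsilon/2$. Writing $A'(J)=E\sum_{i\in J}c_i\sigma_i'$, we obtain

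$$\epsilon A(I)\ge\sum_k\gamma_kA(I_k)+\epsilon A'(I)-\sum_k\gamma_kA'(I_k)-E\Delta-4n. \tag{14}$$

Let $J$ be $I$ or one of the $I_k$, and let $m_i=E[\sigma_i'|\mathcal A,J]$. A sign with mean $m_i$ has entropy at most $\ln2-m_i^2/2$. The chain rule gives

$$n\ln2=H(\sigma')\le H(I,J)+E|I^c|\ln2+E\sum_{i\in I}\big(\ln2-m_i^2/2\big).$$

Thus $E\sum_{i\in I}m_i^2\le2H(I,J)$. Given $\mathcal A$, the vector $c$ is independent of $(\sigma',J)$. Therefore

$$|A'(J)|\le2E\sum_{i\in I}|m_i|\le3\sqrt{nH(I)}+3\sqrt{nH(J|I)}.$$

Insert this in (14), together with $A(I_k)\ge-\alpha/\epsilon-9\sqrt{nH(I)}-9\sqrt{nH(I_k|I)}$. The result is

$$\epsilon A(I)\ge-\frac\alpha2-\Big(\frac92+3+\frac32\Big)\epsilon\sqrt{nH(I)}-C\Gamma_0.$$

Hence $\alpha\le\alpha/2+C\Gamma_0$, which proves (13).

Next let $\epsilon_l=1.01^l$ for $l\ge0$. Put $i$ in the set $I^l$ if $l$ is the largest index with $q_i^{\epsilon_l/100}\ge0.96\epsilon_l$. Then:

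- $q_i\in[0.95\epsilon_l,\epsilon_l]$ on $I^l$, and only $O(L)$ levels occur;
- $H(I^l)\le\sum_{l'\ge l}10^4D^2/\epsilon_{l'}^2\le CD^2/\epsilon_l^2$;
- unassigned indices have $q_i<1$.

The vector $u=(q\pm F)_+$ has complexity $3D$ and satisfies $u\le2q_+$. Decompose it on each $I^l$ by Lemma 5.3 with $h=2\epsilon_l$, and apply (13) to every resulting set. This gives

$$E\sum_ic_i\sigma_i(q_i\pm F_i)_+\ge-CL\Gamma_0.$$

The hypotheses are unchanged when $(c,q,F)$ is negated, which handles the negative parts. Thus $E\sum_ic_i\sigma_i(q_i\pm F_i)\ge-CL\Gamma_0$ for both signs. □

### 5.4. The Size of the Averaged Pass

**Lemma 5.5** *For every window,*

$$E\|\xi\|_*^2\preceq E\Theta\preceq n+E\|d_{\rm in}\|^2/m.$$

*Proof.* Put $R^2=E\|\xi\|_*^2$, $\theta=E\Theta$ and $\Gamma=\theta+R\sqrt\theta$. For $j\in\mathbb Z_n$, define

$$T_j=E\sum_i\bar c_if_i(\tau_i+j).$$

Writing $V_j=V_j(\xi)$ and expanding the squares gives

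$$V_{j+1}-V_j=-2\sum_s\nabla\xi(s)^T\xi(s-j),\qquad|V_{j+1}-2V_j+V_{j-1}|\le2V_1.$$

By (10), for every $j$,

$$\big|2T_{-j}-E(V_{j+1}-V_j)\big|\preceq\Gamma,\qquad|T_j+T_{-j}|\preceq\Gamma. \tag{15}$$

In particular, $|T_0|\preceq\Gamma$. We shall prove that $|T_j|\preceq\Gamma$ for all $j$.

*Step 1: arrays dominated by increments.* For an array $F_i(s)$, put

$$B_j(F)=E\sum_i\bar c_i\big(F_i(\tau_i)-F_i(\tau_i-j)\big).$$

Suppose that each $F_i(s)$ is a fixed $C$-Lipschitz function of at most three specified entries of $f$, and that $|F_i(s)|\le|f_i(s)-f_i(s+j)|$. We claim that

$$|B_j(F)|\preceq\Gamma. \tag{16}$$

We let a sign select each slot from a pair, in the manner of Steinke and Zakynthinou (2020). Draw independent uniform slots $s_i$ and signs $\sigma_i$. Set $\tau_i=s_i$ if $\sigma_i=1$, and $\tau_i=s_i+j$ otherwise. Then $\tau$ is uniform and independent of $\sigma$. With $q_i=f_i(s_i)-f_i(s_i+j)$, it follows that

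$$E\sum_i\bar c_i\sigma_iF_i(s_i)=\tfrac12B_j(F),\qquad E\sum_i\bar c_i\sigma_iq_i=\tfrac12(2T_0-T_j-T_{-j})\preceq\Gamma.$$

Condition on $\mathbf s=(s_1,\ldots,s_n)$. Since $f_i'(\tau_i')-f_i'(\tau_i)=\frac12(\sigma_i'-\sigma_i)q_i'$, Lemma 5.2 gives (12) for $c=\bar c$. Choosing $\delta=\sqrt\theta/(\sqrt\theta+R)$ makes the unconditional mean of $\Delta$ satisfy $E\Delta\preceq\Gamma$.

To bound the complexity, we use the perceptron covering argument of Zhang (2002). By (6), the $n^2$ entries of $f$ have the form $\langle Z,\xi\rangle_*$ for fixed vectors with $\|Z\|_*^2\le L$. Start with the approximation zero. While some entry is wrong by more than $\epsilon$, add the corresponding $\pm\epsilon Z/L$ with the correcting sign. Each addition lowers the squared distance to $\xi$ by at least $\epsilon^2/L$.

The approximation is thus described by a string of at most $L\|\xi\|_*^2/\epsilon^2$ symbols from an alphabet of size $2n^2$. The string is empty if $\epsilon\ge2n$. Otherwise, code it by giving the stop symbol probability $1-n^{-3}$ and the other symbols equal probabilities. Its entropy is at most $2n^{-3}$ plus $CL$ times its expected length. Hence $q$ and $(F_i(s_i))_i$ have complexity

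$$D=CL\big(1+E[\|\xi\|_*^2\,|\,\mathbf s]\big)^{1/2}.$$

Apply Lemma 5.4 and average over $\mathbf s$. Since $\theta\ge n$, this proves (16).

*Step 2: a neighboring increment.* Suppress the index $i$, and let

$$r(s)=f(s)-f(s+j),\qquad F(s)=r(s+j).$$

Let $F^1(s)$ be $F(s)$ clipped to $[-|r(s)|,|r(s)|]$, and let $F^2=F-F^1$. Then

$$|F^1(s)|\le|r(s)|,\qquad|F^2(s)|\le|f(s)-f(s+2j)|,\qquad|F^2(s-j)|\le|r(s)|.$$

Therefore (16) applies to all three terms on the right of the identity

$$2T_j-T_{2j}-T_0=B_j(F)=B_j(F^1)+B_{2j}(F^2)-B_j\big(F^2(\cdot-j)\big).$$

We obtain $|2T_j-T_{2j}|\preceq\Gamma$. Choosing $j$ to maximize $|T_j|$ shows that $\max_j|T_j|\preceq\Gamma$.

*Step 3: solving the inequalities.* By (15), $EV_j\preceq j\Gamma$. Hence $R^2\preceq\theta+R\sqrt\theta$, which implies $R^2\preceq\theta$. By (7) and the definition of $\Theta$,

$$\theta\preceq n+E\|d_{\rm in}\|^2/m+\sqrt{n\theta}.$$

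This implies the second bound. □

### 5.5. Proof of Theorem 5.1

*The initial condition.* Number the slots of the run $u=0,1,\ldots$, and let $d[u]$ be the value of $d$ just before slot $u$. Let $M$ be the longest cyclic run of empty slots.

The mean of $\|d[u]\|^2$ over a window is at most $(M+1)(3\rho+8)$, because each iterate is counted at most $M+1$ times. It is also at most $2\rho+8n^2$. Since $P(M>3L)\le ne^{-3L}\le n^{-2}$, its expectation is $\preceq E\rho+1$.

By (8) and Lemma 5.5, a window with $m\ge\kappa$ that begins at $u_0$ therefore contains a deterministic $u$ with

$$E\|d[u]\|^2\preceq n\kappa+\frac\kappa mE\|d[u_0]\|^2.$$

Choose $m\preceq\kappa$ so that the full coefficient of the last expectation is at most $1/2$. Initially $\|d_0\|\le2n\kappa$. After $O(\ln(en\kappa))$ repetitions, we reach a slot with $E\|d[u]\|^2\preceq n\kappa$.

Lemma 5.5 with $m=1$, together with (6), gives the same bound at the next boundary between passes. If $C_0$ is large enough, this boundary lies in the first quarter of the run, and $K/4\ge\kappa$. Applying (8) and Lemma 5.5 from there to the midpoint gives $E\|d_{T/2}\|^2\preceq nK$. For the window formed by the second half of the run, we conclude that

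$$E\Theta\preceq n,\qquad E\|\xi\|_*^2\preceq n. \tag{17}$$

*The output.* Put $v=\hat v-w_*=\frac1n\sum_i\bar d_i$. By (8), $E\|v\|^2/\kappa\preceq n$.

The functional $\chi\mapsto\sum_i\chi(\tau_i)$ on scalar paths has expected squared norm at most $nL$. Applying it coordinatewise to $\xi$, and using (7), gives $E\|v-\bar z\|\preceq1$. By (4), it remains to show that

$$E\sum_i\psi_i(X_i^T\bar z)\preceq n\sqrt{\min(n,\kappa)}.$$

By (7), (8) and (17), we have $E\sum_i\psi_i(X_i^Tz(\tau_i))\preceq n$. Replacing $z(\tau_i)$ by $\bar z$ costs at most $2nE\max_s\|\xi(s)\|\preceq n\sqrt n$. This is one of the required bounds.

For the other, Jensen's inequality gives $\psi_i(X_i^T\bar z)\le\frac1n\sum_s\psi_i(X_i^Tz(s))$. Apply Lemma 3.1 in the Hilbert space of pairs $(\bar z,\xi)$. The functionals $X_i^T(\bar z+\xi(\tau_i))$ are independent and have norm at most $\sqrt{1+L}$. Using (11),

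$$E\sum_i\psi_i(X_i^T\bar z)\preceq n+\sqrt{n\,E(\|\bar z\|^2+\|\xi\|_*^2)}\preceq n\sqrt\kappa.$$

Undoing the scaling multiplies the error by $\eta$. □

## 6. Matching Lower Bounds

### 6.1. A Support Vector Machine Example

In the following example, groups of examples share one feature, and each example also has a feature of its own. During a pass, the shared weight moves like a random walk. With a fixed order, each example meets that walk at the same place every time, so its own weight learns to cancel it. Averaging removes the walk but keeps these corrections.

**Theorem 6.1** *There is an absolute constant $C_1$ with the following property. Let $\lambda,\eta>0$ and $\min(n,\kappa)\ge C_1$. There is a data set with the hinge loss $\phi(p,y)=\max(0,\gamma-yp)$, $\gamma=1/(4\lambda n)$, on which a fixed random order with learning rate $\eta$ gives*

$$E\,Q(\hat v)-Q(w_*)\ge C^{-1}\eta\sqrt{\min(n,\kappa)}$$

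*whenever $K\ge\kappa$ is even and $e^{-K/(2\kappa)}\|w_0-w_*\|^2\le\eta/\lambda$.*

The last condition always holds for $w_0=w_*$. For $w_0=0$, it holds on this data set once $K\ge2\kappa\ln\kappa$. The choice $\lambda=1/(4n)$ gives the standard SVM loss.

*Proof.* Let $b\le\min(n,\kappa)$ be an even integer, chosen below. Form $\lfloor n/b\rfloor$ groups of size $b$, each with equally many positive and negative labels. Give the remaining examples zero inputs, and omit them from sums involving $X_i$. For example $i$ in group $k$, let $X_i=(u_k+e_i)/\sqrt2$, where all the $u_k$ and $e_i$ are orthonormal.

The vector $w_*=\sum_iY_ie_i/(2\sqrt2\lambda n)$ has margin exactly $\gamma$ on every grouped example. It is optimal, with $a_i^*=-Y_i/2$, and $\psi_i(p)=|p|/2$. We scale to $\eta=1$ and use the notation of Section 5.1 for the second half of the run.

Let $S_t=\sum_{l\le t}g_{i_l}$. This sequence has period $n$, and $E\|S_t\|^2\le4n$. Let $S_{(i)}$ be its value just before example $i$. Since $\lambda X_i^Tw_*=Y_i/(4n)$, the number $X_i^TS_t$ is within a constant of $-1/4$ times the current partial sum of labels in the group of $i$. In particular,

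$$X_i^TS_{(i)}=-P_i/4+O(1),$$

where $P_i$ is the sum of the labels that precede $i$ in its group.

*The predictions during training are accurate.* Put

$$h=\sqrt2\sum_i(X_i^TS_{(i)})e_i,\qquad\tilde d_t=d_t-h+S_t.$$

Then $E\|h-S_t\|^2\le Cnb$, and $X_{i_t}^T\tilde d_{t-1}=X_{i_t}^Td_{t-1}$. By (5), $\tilde d_t=\tilde d_{t-1}-c_tX_{i_t}-\lambda d_{t-1}$. Therefore

$$\|\tilde d_t\|^2\le(1-\lambda)\|\tilde d_{t-1}\|^2-|X_{i_t}^Td_{t-1}|+\lambda\|h-S_{t-1}\|^2+9.$$

The last two terms have expectation at most $C$, because $b\le\kappa$. The condition on $w_0$ now gives $E\|\tilde d_t\|^2+E\|d_t\|^2\le Cn\kappa$ for $t\ge T/2$. Summing over the second half yields

$$E\sum_i|X_i^T\bar d_i|\le Cn. \tag{18}$$

*The averaged predictions are not.* Let $v=\frac1n\sum_i\bar d_i$. Averaging (5) between the positions of two examples gives

$$X_i^T(v-\bar d_i)=-(P_i-\bar P_k)/4+r_i,\qquad|r_i|\le C+\sum_l|\bar c_l||X_i^TX_l|+\lambda\sum_l|X_i^T\bar d_l|,$$

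where $\bar P_k$ is common to group $k$.

The individual features imply that

$$\|\bar c\|_2\le\sqrt2\Big\|\sum_i\bar c_iX_i\Big\|\le\sqrt2\big(\|v\|/\kappa+\|e\|\big),$$

where $\bar c$ is restricted to the grouped examples. Hence $E\|\bar c\|_1\le Cn/\sqrt\kappa$. Moreover, $\sum_i|X_i^Ty|\le\sqrt{nb}\,\|y\|$ for every $y$. It follows that

$$E\sum_i|r_i|\le Cn+Cnb/\sqrt\kappa.$$

Within each group, pair the examples whose ranks in the order differ by $b/2$. The difference of their values of $P_i$ is a sum of $b/2$ labels sampled without replacement. Its second moment is at least $b/4$. By Hoeffding's comparison, its fourth moment is at most $3b^2/4$. Its expected absolute value is therefore at least $\sqrt b/C$. Combining this with (18),

$$E\sum_i|X_i^Tv|\ge n\big(\sqrt b/C-Cb/\sqrt\kappa-C\big).$$

Take $b$ to be a sufficiently small constant multiple of $\min(n,\kappa)$, rounded to an even integer, and take $C_1$ large. The result follows from (4). □

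### 6.2. The Best Constant Learning Rate

For a fixed order and for reshuffling, respectively, define $\mathcal E_{\rm fix}$ and $\mathcal E_{\rm res}$ as

$$\inf_{0<\eta\le1/\lambda}\ \sup\ \big[E\,Q(\hat v)-Q(w_*)\big].$$

The supremum is over dimensions, data, losses and initial points satisfying Assumption 2.1.

**Theorem 6.2** *Let $\lambda>0$, $n\ge C_1$, and let $K\ge\Lambda$ be even, with $\Lambda$ as in Theorem 5.1. Then*

$$\frac1{C\lambda nK}\le\mathcal E_{\rm res}\le\frac{C\ln(nK)}{\lambda nK},\qquad\frac{\sqrt{\min(n,K)}}{C\lambda nK}\le\mathcal E_{\rm fix}\le\Lambda^2\ln(eK)\,\frac{\sqrt{\min(n,K)}}{\lambda nK}.$$

*Proof.* We may assume that $C_0$ and $C_1$ are large. For the upper bounds, use Corollary 4.2 with $\kappa=\max(1,K/(4\ln(enK)))$, and Theorem 5.1 with $\kappa=\max(1,K/(\Lambda\ln(eK)))$.

For the lower bounds, we first take $n$ identical one-dimensional examples with $X_i=1$ and $w_0=0$, so that the order is irrelevant.

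If $\kappa>K$, use $\phi_i(p)=p$. Every iterate exceeds $w_*=-1/\lambda$ by at least $1/(4\lambda)$, so the error is at least $1/(32\lambda)$.

For any $\eta$, use $\phi_i(p)=\max(p,-p/4)$ with derivative 1 at zero. Then $w_*=0$, and the iterates stay in $[-\eta,\eta/4]$. At least one in every five is non-negative, and each such iterate is followed by one at or below $-3\eta/4$. Hence $\hat v\le-\eta/20$, and the error is at least $\eta/80$.

These examples prove the lower bound for reshuffling. They also prove it for a fixed order unless $C_1\le\kappa\le K$. In that range, Theorem 6.1 with $w_0=w_*$ gives error at least $\sqrt{\min(n,\kappa)}/(C\lambda n\kappa)$, which is smallest at $\kappa=K$. □

The upper bound also applies when the goal is the unregularized loss. Starting from zero and tuning $\lambda$, a fixed order competes with all $\|w\|\le B$ at error $B\min(n,K)^{1/4}/\sqrt{nK}$, up to logarithmic factors. At $K=n$ this is $Bn^{-3/4}$, whereas the earlier fixed-order bounds quoted in Section 1 give $Bn^{-1/2}$.

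## 7. Conclusion

For linear prediction with convex Lipschitz losses, sweeping through the data retains the guarantees of independent sampling, provided that the data are reshuffled. If one random order is reused, the weights can adapt to it. For the regularized objective with the best constant learning rate and at least polylogarithmically many passes, the worst-case price is $\sqrt{\min(n,K)}$, up to logarithmic factors.

These results concern the training objective, and the lower bounds are for constant learning rates and the averaged output $\hat v$. We have not optimized the power of $\ln n$ in Theorem 5.1. Whether a varying learning rate or a different output rule can reduce the price of a fixed order remains open.
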